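# The minimax uniform regret of sequential linear regression, design by design

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sequential linear regression with the square loss, observations in $[-B,B]$ and $T$ features known in advance, Gaillard et al. (2019) showed that the regret against all of $\mathbb R^d$ is about $dB^2\ln T$ on the worst design. We determine how far this can be improved on each individual design. We give a formula for the minimax regret that holds without assumptions on the features and is exact up to an additive $CdB^2$, where $C$ is universal. Its leading term is $B^2H$, where $e^H$ is the ratio of the Gram determinant to the largest squared $d\times d$ minor of the design. Two sharp comparisons follow. The backward-induction forecaster of Bartlett et al. (2015) has the optimal worst-case constant $1$, which answers a question of Gaillard et al., but design by design it loses a factor of exactly $2$. Knowing only the final Gram matrix, which is enough in the worst case, costs a factor of exactly $d$.

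**Keywords:** adversarial learning, linear regression, instance-optimal regret, lower bounds, optimal design

## 1. Introduction and setting

A learner predicts observations $y_1,\dots,y_T\in[-B,B]$ one at a time, with the help of features $x_1,\dots,x_T\in\mathbb R^d$. We call the ordered list of features the *design*. In round $t$ she outputs $\hat y_t\in\mathbb R$ and then sees $y_t$. We study the two settings below.

| | Beforehand-known features | Known Gram matrix |
|---|---|---|
| Given at the start | $x_1,\dots,x_T$ | $\sum_{t\le T}x_tx_t^\top$ |
| In round $t$ | predict $\hat y_t$, see $y_t$ | see $x_t$, predict $\hat y_t$, see $y_t$ |

The regret against $u\in\mathbb R^d$ is
$$\mathcal R_T(u)=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-u\cdot x_t)^2,$$
and its supremum over $u$ is the *uniform regret*. Our object is the minimax uniform regret of a given, beforehand-known design:
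$$\mathcal R^\star=\mathcal R^\star(x_1,\dots,x_T)=\inf_{\text{forecasters}}\ \sup_{y\in[-B,B]^T}\ \sup_{u\in\mathbb R^d}\mathcal R_T(u).$$
No supremum is taken over the features. Forecasters may know $B$. They are deterministic, which is no restriction because the loss is convex.

**Notation.** Let $G_t=\sum_{s\le t}x_sx_s^\top$ and $b_t=\sum_{s\le t}y_sx_s$. We assume that no feature is null and that $G_T$ is invertible. Otherwise, delete the null features and work in the span of the others, with $d$ its dimension. Regrets scale as $B^2$, so all proofs take $B=1$. Completing the square gives
$$\sup_u\mathcal R_T(u)=\sum_{t=1}^T\big(\hat y_t^2-2y_t\hat y_t\big)+b_T^\top G_T^{-1}b_T.\tag{1}$$
For a positive definite matrix $A$, we write $\gamma_A$ for the Gaussian law $\mathcal N(0,A^{-1})$. The design defines the symmetric polytope
$$K=\{u\in\mathbb R^d:\ |u\cdot x_t|\le1\text{ for all }t\}.$$
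The published results that we use are stated as (F1)–(F6) in Appendix B.

**Earlier works.** The non-linear ridge forecaster is due to Vovk (2001) and Azoury and Warmuth (2001). For constant features in dimension one, Takimoto and Warmuth (2000) found the value $B^2(\ln T-\ln\ln T+O(1))$. Bartlett et al. (2015) introduced a backward-induction forecaster, MM. It is exactly minimax on designs that satisfy a restrictive condition, and they bounded its regret by about $2dB^2\ln T$ on all designs. Malek and Bartlett (2018) extended it to sequentially revealed features under further constraints.

Gaillard et al. (2019) obtained the bound $dB^2\ln(1+T/d)+dB^2$ with a forecaster that needs only $G_T$. They also proved the lower bound $dB^2(\ln(T/d)-\ln\ln T-3)$ for a design made of coordinate vectors. They asked (Remark 8) whether the factor $2$ for MM comes from the forecaster or from its analysis. Qian et al. (2024) recovered their upper bound through exponential weights with a design-dependent prior. When nothing is known about future features, Chen et al. (2026) showed that the worst-case uniform regret is logarithmic for $d=1$ and linear for $d\ge2$.

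For general classes, Rakhlin and Sridharan (2014) control the square-loss regret by offset Rademacher complexities, losing multiplicative constants. Closest in spirit is Mourtada (2023), who expresses the minimax regret of Gaussian probability assignment over a convex set through its intrinsic volumes. That game has unbounded observations, whereas both corrections in our formula come from boundedness. We know of no earlier result that identifies the leading term of $\mathcal R^\star$ on an arbitrary design.

**Organization of the paper and contributions.** Section 2 determines $\mathcal R^\star$ up to an additive $O(dB^2)$ on every design. The lower bound uses a Gaussian prior conditioned on $K$. The upper bound combines a strengthened mixability inequality with a fixed-point argument, and the slicing theorem of Klartag and Lehec (2025) shows that the two bounds meet.

Section 3 extracts the closed-form leading term and attains it with a simple ridge-type forecaster. It also determines how much the order of the rounds can matter and settles the question on MM. Section 4 finds the price of knowing only $G_T$.

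## 2. Beforehand-known features / The minimax regret of every design

For a positive definite $A$, let
$$h_t(A)=x_t^\top(A+G_t)^{-1}x_t\in(0,1),\qquad W(A)=\sum_{t=1}^Th_t(A)\;x_t^\top A^{-1}x_t .$$
Call $A$ *admissible* if $W(A)\le d$. Large multiples of the identity are admissible. Define
$$\Psi=\sup_{A\text{ admissible}}\left\{\ln\frac{\det G_T}{\det A}+2\ln\gamma_A(K)\right\}.$$

**Theorem 1.** *There is a universal constant $C$ such that, for all $d$, $T$, $B$ and every design,*
$$\Psi-7d\ \le\ \mathcal R^\star/B^2\ \le\ \Psi+Cd .$$

**Remark 2.** View $\gamma_A$ as a prior on a regression vector. The first term of $\Psi$ is roughly the cost of learning this vector under noise of unit variance. Bounded observations restrict the adversary in two ways. Their means must lie in $[-1,1]$, which explains the term $\gamma_A(K)$. Also, an observation with mean $\mu$ has variance at most $1-\mu^2$, and $W(A)$ adds up the missing variance, weighted by what is learned in each round.

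For $d=1$ and $x_t\equiv1$, admissibility reads $\sum_t(A+t)^{-1}\le A$. The smallest admissible $A$ is then equivalent to $\ln T$, and we recover the value $\ln T-\ln\ln T+O(1)$.

### 2.1. Lower bound on the uniform regret / A Gaussian prior conditioned on a polytope

The first step is a mutual information argument of a classical kind (see Clarke and Barron, 1994).

**Lemma 3.** *Let $\theta$ have a bounded density $f$ supported in $\frac12K$. Given $\theta$, let the $y_t\in\{-1,1\}$ be independent with means $\mu_t=\theta\cdot x_t$, and put $m_t=\mathbb E[\mu_t\mid y_1,\dots,y_{t-1}]$. Then every forecaster satisfies $\mathbb E\,\mathcal R_T(\theta)\ge\sum_t\mathbb E(\mu_t-m_t)^2$. Moreover,*
$$\sum_{t=1}^T\mathbb E\,\frac{(\mu_t-m_t)^2}{1-\max(\mu_t^2,m_t^2)}\ \ge\ \ln\det G_T-2\ln\|f\|_\infty-d\ln(2\pi e).\tag{2}$$

*Proof.* We have $\mathbb E\,\mathcal R_T(\theta)=\sum_t\mathbb E(\mu_t-\hat y_t)^2$, and each term is minimized by $\hat y_t=m_t$. This gives the first claim.

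The Kullback–Leibler divergence $\mathrm{kl}(\mu,m)$ between random signs with means $\mu$ and $m$ is the Bregman divergence of a function with second derivative $1/(1-\mu^2)$. By the chain rule, $I(\theta;y_1,\dots,y_T)=\sum_t\mathbb E\,\mathrm{kl}(\mu_t,m_t)$. Taylor's formula then shows that the left side of (2) is at least $2I(\theta;y_1,\dots,y_T)$.

Let $\hat\theta=G_T^{-1}b_T$. The second-moment matrix of $\theta-\hat\theta$ is at most $G_T^{-1}$. With $\mathrm{Ent}$ denoting differential entropy, the maximum-entropy property of Gaussian laws gives
$$I(\theta;y_1,\dots,y_T)\ge\mathrm{Ent}(\theta)-\mathrm{Ent}(\theta-\hat\theta)\ge-\ln\|f\|_\infty-\tfrac12\ln\det\big(2\pi e\,G_T^{-1}\big).\qquad\blacksquare$$

*Proof of the lower bound in Theorem 1.* Fix an admissible $A$. Let $\zeta$ have the law $\gamma_A$ conditioned on $K$, and apply Lemma 3 to $\theta=\zeta/12$. The right side of (2) equals
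$$\ln\frac{\det G_T}{\det A}+2\ln\gamma_A(K)-d(1+2\ln12),\tag{3}$$
and $1+2\ln12\le6$. It suffices to show that removing the denominators in (2) costs at most $d$.

Say that a variable $U$ has *proxy* $v$ if $\mathbb Ee^{sU}\le e^{s^2v/2}$ for all real $s$. Integrating the resulting tail bound gives $\|U\|_4^2\le4v$. By Anderson's inequality (F2), for all $c\in\mathbb R^d$,
$$\mathbb Ee^{c\cdot\zeta}=e^{c^\top A^{-1}c/2}\,\frac{\gamma_A(K-A^{-1}c)}{\gamma_A(K)}\le e^{c^\top A^{-1}c/2}.$$
So $c\cdot\theta$ has proxy $c^\top A^{-1}c/144$. In particular,
$$\|m_t\|_4^2\le\|\mu_t\|_4^2\le\tfrac4{144}\,x_t^\top A^{-1}x_t.\tag{4}$$

Next we compare $m_t$ with a ridge prediction. Let $v=(A+G_{t-1})^{-1}x_t$ and $\bar h=v\cdot x_t$, so that $h_t(A)=\bar h/(1+\bar h)$. Put
$$U=\mu_t-v\cdot b_{t-1}=(Av)\cdot\theta-\sum_{s<t}(v\cdot x_s)(y_s-\mu_s).$$
Hoeffding's lemma, applied conditionally on $\theta$, shows that $U$ has proxy $v^\top Av+v^\top G_{t-1}v=\bar h$. Since $\mu_t-m_t=U-\mathbb E[U\mid y_1,\dots,y_{t-1}]$ and $|\mu_t-m_t|\le1$,
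$$\|\mu_t-m_t\|_4^2\le\min(1,16\bar h)\le17\,h_t(A).\tag{5}$$

We have $|\mu_t|,|m_t|\le1/12$. By the Cauchy–Schwarz inequality, (4) and (5), the $t$-th term of (2) therefore exceeds $\mathbb E(\mu_t-m_t)^2$ by at most
$$\tfrac{144}{143}\,\mathbb E\big[(\mu_t-m_t)^2(\mu_t^2+m_t^2)\big]\le\tfrac{136}{143}\,h_t(A)\,x_t^\top A^{-1}x_t .$$
These excesses sum to at most $W(A)\le d$. Hence $\mathcal R^\star$ is at least (3) minus $d$. $\blacksquare$

### 2.2. Upper bound on the uniform regret / A self-consistent prior

Vovk's mixability inequality has some slack when the mixture is spread out. The next lemma turns this slack into a convex bonus. Let $a=2^{-18}$ and
$$\psi_h(z)=a\big(hz^2+(|z|-1)_+^2\big).$$

**Lemma 4.** *Let $h\in(0,1]$, and let $U$ be a real random variable with a density bounded by $(2\pi h)^{-1/2}$. There is $\hat y\in[-1,1]$ such that, for all $y\in[-1,1]$,*
$$(y-\hat y)^2\le-2\ln\mathbb E\exp\Big(-\tfrac12(y-U)^2+\tfrac12\psi_h(U)\Big).$$

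The proof is in Appendix A.

*Proof of the upper bound in Theorem 1.*

*Step 1: choice of $A$.* For $h\in[0,1]^T$, let
$$\Lambda=\sum_th_tx_tx_t^\top,\qquad Z=\int_Ke^{-u^\top\Lambda u/2}\,du,\qquad\nu(u)=\frac{\mathbf 1_K(u)\,e^{-u^\top\Lambda u/2}}Z .$$
The density $\nu$ is even and log-concave. Since $K$ is compact with nonempty interior, $\mathrm{Cov}(\nu)$ is positive definite and continuous in $h$. Put $A=\mathrm{Cov}(\nu)^{-1}$. The map $h\mapsto(h_t(A))_{t\le T}$ sends $[0,1]^T$ continuously into itself, so it has a fixed point by Brouwer's theorem. We fix one, so that $h_t=h_t(A)>0$ and $\Lambda$ is positive definite.

This $A$ is admissible. Indeed,
$$s^{d/2}\int_Ke^{-s\,u^\top\Lambda u/2}\,du=\int_{\sqrt sK}e^{-u^\top\Lambda u/2}\,du$$
is nondecreasing in $s$. Its logarithmic derivative at $s=1$ gives $\mathbb E_\nu[u^\top\Lambda u]\le d$, and $\mathbb E_\nu[u^\top\Lambda u]=\operatorname{Tr}(\Lambda A^{-1})=W(A)$.

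Let $\xi\sim\gamma_A$. Since $\mathbb E_\nu[u^\top Au]=d$, Jensen's inequality gives
$$\mathbb E\Big[\mathbf 1_K(\xi)e^{-\xi^\top\Lambda\xi/2}\Big]=\frac{Z\sqrt{\det A}}{(2\pi)^{d/2}}\;\mathbb E_\nu\big[e^{-u^\top Au/2}\big]\ \ge\ \frac{Z\sqrt{\det A}}{(2\pi e)^{d/2}}.\tag{6}$$
As $\|\nu\|_\infty=1/Z$, the slicing theorem (F5) says that $Z^2\det A\ge\kappa^{-d}$ for a universal $\kappa$. So (6) yields $2\ln\gamma_A(K)\ge-d\ln(2\pi e\kappa)$, and
$$\ln\frac{\det G_T}{\det A}\le\Psi+d\ln(2\pi e\kappa).\tag{7}$$

*Step 2: the forecaster.* The function $V(u)=\frac12\sum_t\psi_{h_t}(u\cdot x_t)$ is even and convex. Define
$$N=\int e^{-2V(u/2)}\,du,\qquad\rho_0(u)=\frac1N\,\mathbb E\,e^{-2V((u-\xi)/2)},$$
$$\rho_t(u)=\rho_{t-1}(u)\exp\Big(-\tfrac12(y_t-u\cdot x_t)^2+\tfrac12\psi_{h_t}(u\cdot x_t)\Big).$$
The prior $\rho_0$ is a probability density. Each update factor is bounded, so every $\rho_t$ is integrable.

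We claim that, when $u$ has a density proportional to $\rho_{t-1}$, the density of $u\cdot x_t$ is at most $(2\pi h_t)^{-1/2}$. Because $\rho_0$ is a convolution with $\gamma_A$, the function $\rho_0(u)e^{u^\top Au/2}$ is a mixture of exponentials of linear forms, hence log-convex. The $\psi_{h_s}$ are convex, so $\ln\rho_{t-1}(u)+\frac12u^\top(A+G_t)u$ is convex.

Let $v=(A+G_t)^{-1}x_t/h_t$, for which $v\cdot x_t=1$ and $v^\top(A+G_t)v=1/h_t$. For $u_0\perp x_t$, put $f(z)=\rho_{t-1}(u_0+zv)$. Then $\ln f(z)+z^2/(2h_t)$ is convex. For each $z$ there is thus a slope $c$ with $f(z+s)\ge f(z)e^{cs-s^2/(2h_t)}$ for all $s$, whence $\int f\ge f(z)\sqrt{2\pi h_t}$. Integrating over $u_0$ proves the claim.

The forecaster outputs the prediction that Lemma 4 provides for $U=u\cdot x_t$. Its loss in round $t$ is at most $-2\ln(\int\rho_t/\int\rho_{t-1})$. With $L(u)=\sum_t(y_t-u\cdot x_t)^2$, we get
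$$\sum_t(y_t-\hat y_t)^2\le-2\ln\int\rho_0(u)\,e^{V(u)}\,e^{-L(u)/2}\,du.\tag{8}$$

*Step 3: the bonus pays for the prior.* By convexity and evenness, $2V((u-\xi)/2)\le V(u)+V(\xi)$. On $K$ we have $V(\xi)\le\xi^\top\Lambda\xi/2$. So (6) gives, for every $u\in\mathbb R^d$,
$$\rho_0(u)e^{V(u)}\ge\frac{\mathbb Ee^{-V(\xi)}}N\ge\frac ZN\cdot\frac{\sqrt{\det A}}{(2\pi e)^{d/2}}.$$
Also, $\int e^{-L/2}=e^{-\min L/2}(2\pi)^{d/2}(\det G_T)^{-1/2}$. Substituting in (8),
$$\sup_u\mathcal R_T(u)\le\ln\frac{\det G_T}{\det A}+d+2\ln\frac NZ.\tag{9}$$

*Step 4: comparison of $N$ and $Z$.* We adapt the rearrangement argument behind the cube-slicing inequality of Vaaler (1979). Let $\chi(z)=e^{-a(|z|-1)_+^2}$. Its integral is $2R$, where $R=1+\frac12\sqrt{\pi/a}$, and
$$N=2^d\int e^{-a\,u^\top\Lambda u}\prod_t\chi(u\cdot x_t)\,du .$$
Replace the factors $\chi$ by $\mathbf 1_{[-R,R]}$, one at a time. No replacement decreases the integral. Indeed, the product of all the other factors is even, log-concave and integrable. By (F1), its marginal $g$ in the variable $z=u\cdot x_t$ is even and nonincreasing in $|z|$. Therefore
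$$\int g\,\big(\chi-\mathbf 1_{[-R,R]}\big)=\int\big(g-g(R)\big)\big(\chi-\mathbf 1_{[-R,R]}\big)\le0 .$$
Since $aR^2\ge1/2$ and $2R\le e^7$, we obtain
$$N\le2^d\int_{RK}e^{-a\,u^\top\Lambda u}\,du=(2R)^d\int_Ke^{-aR^2u^\top\Lambda u}\,du\le e^{7d}Z .$$
With (7) and (9), this proves the upper bound for $C=15+\ln(2\pi e\kappa)$. $\blacksquare$

## 3. Beforehand-known features / A closed-form leading term

For a set $S$ of $d$ rounds, let
$$p(S)=\frac{\det\big(\sum_{t\in S}x_tx_t^\top\big)}{\det G_T},\qquad H=\ln\frac1{\max_Sp(S)} .$$
By the Cauchy–Binet formula, $p$ is a probability distribution. It is known as volume sampling (see Dereziński and Warmuth, 2018), and $H$ is its min-entropy. Both $H$ and $\mathcal R^\star$ are invariant under invertible linear maps of the features.

### 3.1. Matching bounds / Ridge regression regularized by an optimal design

Let $w$ maximize $\det M$, where $M=\sum_tw_tx_tx_t^\top$, subject to $w_t\ge0$ and $\sum_tw_t=d$. This is the D-optimal design problem, a concave program in $\ln\det M$. With $\alpha_t=w_t/3$, consider the forecaster
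$$\hat y_t=(1-\alpha_t)\,x_t^\top A_t^{-1}b_{t-1},\qquad A_t=G_t+\sum_{s>t}\alpha_sx_sx_s^\top.\tag{10}$$
It is a non-linear ridge forecaster whose regularizer is carried by the features still to come. It needs neither $B$ nor advance knowledge of the order of the features.

**Theorem 5.** *For every design,*
$$H-d\ln(2+H/d)-10d\ \le\ \mathcal R^\star/B^2\ \le\ H+2d,$$
*and the forecaster (10) achieves the upper bound. In particular, $\mathcal R^\star/(B^2H)\to1$ as $H/d\to\infty$, uniformly over dimensions and designs.*

A balanced design of coordinate vectors has $H=d\ln(T/d)$. The lower bound thus extends Theorem 4 of Gaillard et al. (2019) to every design, with the same second-order term.

**Remark 6 (examples).** For pairwise comparisons $x_t=e_i-e_j$ along the edges of a connected multigraph, with one coordinate deleted, all nonzero maximal minors are $\pm1$. Then $e^H$ is the number of spanning trees.

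For i.i.d. rotation-invariant features with $\mathbb P(\|x_t\|>s)=s^{-\beta}$ for $s\ge1$, where $\beta>2$, we have $\ln\det G_T=d\ln T+O(1)$ almost surely. The largest norm is $T^{1/\beta+o(1)}$, both overall and within a narrow cone around each axis. Hence $\mathcal R^\star\sim(1-2/\beta)\,dB^2\ln T$.

For $d=1$ and $x_t^2=2^t$, we have $\mathcal R^\star\le3B^2$. The tuned forecaster of Gaillard et al., $\hat y_t=x_tb_{t-1}/(G_t+G_T/T)$, still suffers a regret of order $B^2\ln T$ there. This follows from (1), because independent fair signs give $\mathbb E\hat y_t^2\ge1/18$ in each of the last $\lfloor\log_2T\rfloor$ rounds.

**Remark 7 (the order of the rounds).** The same features, in two different orders, attain the two ends of Theorem 5 up to $O(d)$. So no formula that ignores the order can be more precise.

For each $j\le d$, take $n$ large features $e_j$ and $n^2$ small features $e_j/\sqrt n$, so that $H=d\ln(2n)$. If the small features come first, then $A=2I$ is admissible, since each of the $2d$ groups contributes at most $1/2$ to $W(A)$. Theorem 1 gives $\mathcal R^\star/B^2\ge d\ln n-8d$.

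If the large features come first, run one forecaster per coordinate. In dimension one, admissibility requires $\sum_{t\le n}(A+t)^{-1}\le A$, hence $A\ge\frac12\ln n$ for large $n$. Theorem 1 gives $\mathcal R^\star/B^2\le d(\ln n-\ln\ln n+O(1))$.

*Proof of Theorem 5.* By (F4), $x_t^\top M^{-1}x_t\le1$, with equality when $w_t>0$. Since $M\succeq w_tx_tx_t^\top$, it follows that $w_t\le1$, and so $M\preceq G_T$. Let $D=\ln(\det G_T/\det M)$. Then
$$H-d\le D\le H.\tag{11}$$
The right inequality holds because the indicator of each $S$ is a feasible $w$. The left one is the rounding bound of Nikolov (2015): by Cauchy–Binet,
$$e^{-D}=\sum_Sp(S)\prod_{t\in S}w_t\le e^{-H}\,\frac{d^d}{d!}\le e^{d-H}.$$

*Upper bound.* Put $\beta_t=1-\alpha_t\ge2/3$, so that $A_0=M/3$, $A_t=A_{t-1}+\beta_tx_tx_t^\top$ and $A_T=G_T$. Let
$$z_t=x_t^\top A_t^{-1}b_{t-1},\qquad k_t=x_t^\top A_t^{-1}x_t\le1,\qquad\Phi_t=b_t^\top A_t^{-1}b_t .$$
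The Sherman–Morrison formula gives $A_{t-1}^{-1}\succeq A_t^{-1}+\beta_tA_t^{-1}x_tx_t^\top A_t^{-1}$. Hence $\Phi_t-\Phi_{t-1}\le2y_tz_t+y_t^2k_t-\beta_tz_t^2$. With $\hat y_t=\beta_tz_t$,
$$\hat y_t^2-2y_t\hat y_t+\Phi_t-\Phi_{t-1}\le y_t^2k_t+2\alpha_ty_tz_t-\alpha_t\beta_tz_t^2\le k_t+\frac{\alpha_t}{\beta_t}\le\beta_tk_t+\frac52\alpha_t .$$
Moreover, $\beta_tk_t\le-\ln(1-\beta_tk_t)=\ln(\det A_t/\det A_{t-1})$. By (1), the uniform regret is at most $D+d\ln3+5d/6\le H+2d$.

*Lower bound.* Choose coordinates in which $M=I$ and $G_T=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Then $\|x_t\|\le1$, $\lambda_j\ge1$ and $\sum_j\ln\lambda_j=D$. Set
$$\ell=4+D/d,\qquad a_j=\ell+2\ln\lambda_j,\qquad A=\operatorname{diag}(a_1,\dots,a_d).$$
We have $\sigma_t^2:=x_t^\top A^{-1}x_t\le1/\ell$. Telescoping determinants as above gives $\sum_th_t(A)\le\sum_j\ln(1+\lambda_j/a_j)\le D+d\le d\ell$. So $A$ is admissible. By Jensen's inequality,
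$$\ln\det A\le d\ln(4+3D/d)\le d\ln3+d\ln(2+H/d).$$

We bound $\gamma_A(K)$ by Šidák's inequality, as in the volume estimates of Gluskin (1989). The function $\varphi(v)=e^{-1/(2v)}$, with $\varphi(0)=0$, is convex on $[0,1/4]$. Since $\sum_jx_{t,j}^2\le1$,
$$\sum_t\varphi(\sigma_t^2)\le\sum_t\sum_jx_{t,j}^2\,\varphi(1/a_j)=\sum_j\lambda_je^{-a_j/2}\le de^{-2}.$$
A centered Gaussian variable of variance $\sigma_t^2$ leaves $[-1,1]$ with probability at most $\varphi(\sigma_t^2)\le e^{-2}$. So (F3) gives
$$2\ln\gamma_A(K)\ge2\sum_t\ln\big(1-\varphi(\sigma_t^2)\big)\ge-4e^{-2}d .$$
Theorem 1 and (11) conclude the proof, because $7+1+\ln3+4e^{-2}\le10$. $\blacksquare$

### 3.2. The backward-induction forecaster / Where the factor 2 belongs

The forecaster MM predicts $\hat y_t=x_t^\top P_tb_{t-1}$, where $P_T=G_T^{-1}$ and $P_{t-1}=P_t+P_tx_tx_t^\top P_t$. Let $\mathcal R^{\rm MM}$ be its largest uniform regret over $y\in[-B,B]^T$.

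**Theorem 8.** *For every design,*
$$\mathcal R^{\rm MM}/B^2\le d+\min\big\{d\ln(T/d),\ 2H\big\}.$$
*For every $d$, there is a sequence of designs with $H\to\infty$ and $\mathcal R^{\rm MM}/\mathcal R^\star\to2$.*

So the factor $2$ in the earlier worst-case bound came from the analysis. Against the minimax regret of the design at hand, MM does lose a factor of $2$, and by Theorem 5 it loses no more as $H/d\to\infty$.

*Proof.* Let $k_t=x_t^\top P_tx_t$. We first recall two identities of Bartlett et al. (2015). The recursion gives
$$b_t^\top P_tb_t-b_{t-1}^\top P_{t-1}b_{t-1}=2y_t\hat y_t-\hat y_t^2+y_t^2k_t,$$
so $\mathcal R^{\rm MM}=\sum_tk_t$ by (1). It also gives $P_{t-1}^{-1}=P_t^{-1}-x_tx_t^\top/(1+k_t)$, so
$$P_t^{-1}=G_t+\sum_{s>t}\frac{k_s}{1+k_s}\,x_sx_s^\top.\tag{12}$$

Since $x_t^\top P_0x_t\ge x_t^\top P_{t-1}x_t=k_t(1+k_t)$, equation (12) at $t=0$ yields
$$d=\operatorname{Tr}(P_0P_0^{-1})\ge\sum_tk_t^2.$$
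Together with $k-k^2/2\le\min\{\ln(1+k),1/2\}$ for $k\ge0$, this shows that every set $S$ of $d$ rounds satisfies
$$\sum_{t\notin S}\ln(1+k_t)\ge\sum_{t}\Big(k_t-\frac{k_t^2}2\Big)-\frac d2\ge\mathcal R^{\rm MM}-d.\tag{13}$$

Next, $\det P_{t-1}=(1+k_t)\det P_t$. Expanding $\det P_0^{-1}$ by (12) and Cauchy–Binet therefore gives
$$1=\sum_Sp(S)\prod_{t\in S}k_t\prod_{t\notin S}(1+k_t).$$
Let $\tau_t=x_t^\top G_T^{-1}x_t\le k_t$ be the leverage scores. By (13),
$$\mathcal R^{\rm MM}\le d-\ln\sum_Sp(S)\prod_{t\in S}\tau_t.\tag{14}$$

Hadamard's inequality gives $\prod_{t\in S}\tau_t\ge p(S)$, so the right side of (14) is at most $d+2H$. For the other bound, note that
$$\sum_{S\ni t}p(S)=1-\frac{\det(G_T-x_tx_t^\top)}{\det G_T}=\tau_t,\qquad\sum_t\tau_t=d.$$
Two uses of Jensen's inequality then bound (14) by $d+\sum_t\tau_t\ln(1/\tau_t)\le d+d\ln(T/d)$.

For the second claim, let $d=1$ and take $n^2$ features equal to $1$, followed by one equal to $\sqrt n$. Then $H=\ln(n+1)$, so $\mathcal R^\star\sim\ln n$. By (12), $k_t\le1/t$ for $t\le n^2$, and $k_Tx_T^2\le1$. Hence $P_0^{-1}\le2+2\ln n$, and
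$$\mathcal R^{\rm MM}\ge\sum_t\ln(1+k_t)=\ln(G_TP_0)\ge2\ln n-\ln(2+2\ln n).$$
For general $d$, place one copy of this design on each coordinate axis. Both $H$ and $\mathcal R^{\rm MM}$ add up over the copies. $\blacksquare$

## 4. Known Gram matrix / A factor of $d$

Gaillard et al. (2019, Remark 9) observe that their worst-case bound needs only $G_T$. Knowing the features up to their order also suffices for the leading term $B^2H$, by Theorem 5. Knowing only $G_T$ does not.

**Theorem 9.** *Consider the setting with a known Gram matrix.*

*(a) Fix $d\ge1$ and $\eta>0$. There is a constant $c$ such that, for all large $T$, the following holds for some matrix $G$. Every forecaster given $G$, $T$ and $B$ suffers*
$$\sup_u\mathcal R_T(u)\ge(1-\eta)\,dB^2\ln T$$
*on some sequence whose design satisfies $G_T=G$ and $\mathcal R^\star\le B^2(\ln T+c)$.*

*(b) A forecaster given only $G_T$ and $B$ can guarantee, on every sequence,*
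$$\sup_u\mathcal R_T(u)\le B^2\big(dH+4\ln(H+2)+3d\big).$$

In (a), the adversary uses one coordinate to subtract the known digits of the others. Revealing a parameter digit by digit goes back to the threshold example of Littlestone (1988). Features that depend on past observations also drive the lower bound of Chen et al. (2026).

*Proof of (a).* Fix $\varepsilon\in(0,1/4)$ with $5\varepsilon^2<\eta$. Apply Lemma 3 in dimension one, with $n$ features equal to $1$ and $\theta$ uniform on $[\varepsilon,2\varepsilon]$. It shows that against any forecaster, some $n$ observations force a regret of at least
$$\phi(n)=(1-4\varepsilon^2)\ln\frac{n\varepsilon^2}{2\pi e}$$
with respect to some constant prediction in $[\varepsilon,2\varepsilon]$. The regret with respect to the mean $\bar y$ of these observations is no smaller. So the regret with respect to any constant $z$ is at least $\phi(n)-n(z-\bar y)^2$.

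Fix an integer $q\ge2$ such that $\phi(n)-4\ge(1-5\varepsilon^2)\ln n$ for all $n\ge m:=q^2$. Let $c_0=\lceil10d/\varepsilon^2\rceil$, and let $n_0=m^k$ be the largest power of $m$ with $5d^2c_0n_0\le T$. Then $\ln n_0=\ln T-O(1)$. Announce $G=c_0n_0I$ and play three phases.

1. Present $n_0$ copies of $e_1$, forcing a regret of at least $\phi(n_0)$ with respect to some $r\in[\varepsilon,2\varepsilon]$.

2. For $j=2,\dots,d$, set $s_{j,0}=0$. For $i=0,\dots,k-1$, present a block of $m$ copies of $q^i\big(e_j-(s_{j,i}/r)e_1\big)$. Force a regret of at least $\phi(m)$ with respect to the block mean $\bar y_{j,i}$, and set $s_{j,i+1}=s_{j,i}+q^{-i}\bar y_{j,i}$. All these numbers satisfy $|s_{j,i}|\le2$. Put $u=(r,s_{2,k},\dots,s_{d,k})$, so that $\|u\|\le2\sqrt d$.

3. At most $dn_0$ rounds have been used. Their Gram matrix $G'$ has trace at most $n_0+10(d-1)n_0/\varepsilon^2\le c_0n_0$. We can thus write $G-G'=\sum_{l\le d}v_lv_l^\top$ with $\|v_l\|^2\le c_0n_0$. Split the remaining rounds into $d$ groups of sizes $n_l\ge4dc_0n_0$. In group $l$, present $x_t=v_l/\sqrt{n_l}$ and $y_t=u\cdot x_t\in[-1,1]$.

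In block $(j,i)$, the vector $u$ predicts $q^i(s_{j,k}-s_{j,i})$, which is within $2/q$ of $\bar y_{j,i}$. That block therefore contributes at least $\phi(m)-4$ to $\mathcal R_T(u)$. In the third phase $u$ has zero loss. Hence
$$\mathcal R_T(u)\ge\phi(n_0)+(d-1)k\big(\phi(m)-4\big)\ge(1-5\varepsilon^2)\,d\ln n_0,$$
which exceeds $(1-\eta)d\ln T$ for large $T$.

Finally, take $e_1$ together with one feature from each block $(j,k-1)$. These $d$ vectors have squared determinant $(n_0/m)^{d-1}$, so
$$H\le d\ln(c_0n_0)-(d-1)\ln(n_0/m)=\ln n_0+O(1).$$
Theorem 5 gives the claimed bound on $\mathcal R^\star$. $\blacksquare$

*Proof of (b).* Change coordinates so that $G_T=I$. Run the aggregating algorithm (F6) on the predictions $u\cdot x_t$ clipped to $[-1,1]$, with the prior
$$\rho=\sum_{n\ge1}\frac1{n(n+1)}\,\mathcal N(0,2e^nI).$$
Let $L(u)=\sum_t(y_t-u\cdot x_t)^2$, with minimizer $u^\star$, and let $Q(u)=\sum_t(|u\cdot x_t|-1)_+^2$. The clipped expert $u$ has cumulative loss at most $L(u)-Q(u)$. Take $\nu=\mathcal N(u^\star,I)$ in (F6). Since $Q$ is convex, the uniform regret is at most $d-Q(u^\star)+2\,\mathrm{KL}(\nu,\rho)$.

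With $n=\lfloor H\rfloor+1$ and $s=2e^n$,
$$2\,\mathrm{KL}(\nu,\rho)\le4\ln(H+2)+\frac{d+\|u^\star\|^2}s-d+d\ln s .$$
Let $S$ maximize $p(S)$. The matrix $\sum_{t\in S}x_tx_t^\top\preceq I$ has determinant $e^{-H}$, so its eigenvalues are at least $e^{-H}$. Hence
$$\|u^\star\|^2\le e^H\sum_{t\in S}(u^\star\cdot x_t)^2\le s\big(d+Q(u^\star)\big).$$
The terms $Q(u^\star)$ cancel, and the remaining terms are at most $4\ln(H+2)+d(1+1/s+\ln s)\le4\ln(H+2)+dH+3d$. $\blacksquare$

### 4.1. Open question: additive optimality in polynomial time

The forecaster (10) is simple, but its guarantee can exceed $\mathcal R^\star$ by about $dB^2\ln(2+H/d)$. The forecaster of Section 2.2 comes within $O(dB^2)$ of $\mathcal R^\star$, but it uses $B$ and a Brouwer fixed point, and we make no claim about its running time. We do not know whether a polynomial-time forecaster can achieve $\mathcal R^\star+O(dB^2)$ on every design.

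## Appendix A. Proof of Lemma 4

For $m,y\in[-1,1]$, let
$$F(m,y)=\mathbb E\exp\Big(\tfrac12(y-m)^2-\tfrac12(y-U)^2+\tfrac12\psi_h(U)\Big).$$
This function is finite, continuous in $m$ and convex in $y$. It suffices to prove that
$$\tfrac{1+m}2F(m,1)+\tfrac{1-m}2F(m,-1)\le1\qquad\text{for all }m\in[-1,1].\tag{15}$$
Indeed, the closed sets $\{m:F(m,1)\le1\}$ and $\{m:F(m,-1)\le1\}$ then cover $[-1,1]$, and they contain $1$ and $-1$ respectively. So they meet, and any common point is a suitable $\hat y$.

Fix $m$ and write $\delta=U-m$. The left side of (15) equals $\mathbb E\,e^{\psi_h(U)/2-g(\delta)}$, where
$$g(\delta)=\frac{\delta^2}2+m\delta-\ln(\cosh\delta+m\sinh\delta).$$
Put $r=\max\{|m|,\min(|\delta|,1)\}$ and $\omega=h\max(m^2,h)\le1$.

*Lower bound on $g$.* We show that $g(\delta)\ge2^{-10}\delta^2r^2$. If $|m|=1$, then $g(\delta)=\delta^2/2$. Otherwise let $s_0=\operatorname{artanh}m$, and assume $\delta>0$ by symmetry. We have $g(0)=g'(0)=0$ and $g''(s)=\tanh^2(s+s_0)\ge\frac12\min\{(s+s_0)^2,1\}$. Thus
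$$g(\delta)=\int_0^\delta(\delta-s)g''(s)\,ds\ge\frac\delta4\int_0^{\delta/2}\min\{(s+s_0)^2,1\}\,ds .$$
If $r\le\delta$, then $|s+s_0|\ge r/8$ outside an interval of length at most $\delta/4$. If $r>\delta$, then $r=|m|\le|s_0|$, and $|s+s_0|\ge r/2$ on all of $[0,\delta/2]$. In both cases the last integral is at least $(\delta/4)(r/8)^2$, as required.

*Upper bound on $\psi_h$.* If $|U|>1$, then $r\ge1/2$ and $|U|-1\le|\delta|$. So $(|U|-1)_+^2\le4\delta^2r^2$ always holds. Next, $hU^2\le2hm^2+2h\delta^2$. Also $h\delta^2\le h^2+\delta^2r^2$, because $\delta^2>h$ implies $r^2\ge h$. Altogether,
$$\tfrac12\psi_h(U)-g(\delta)\le2a\omega+(3a-2^{-10})\delta^2r^2\le2^{-17}\omega-2^{-11}\delta^2r^2 .$$

*Conclusion.* By the bound on the density, the event $|\delta|\ge\sqrt h/2$ has probability at least $1/2$. On this event $\delta^2r^2\ge\omega/16$. Since $(1+e^{-x})/2\le e^{-x/4}$ for $x\in[0,1]$, the left side of (15) is at most
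$$e^{2^{-17}\omega}\cdot\frac{1+e^{-2^{-15}\omega}}2\le1.\qquad\blacksquare$$

## Appendix B. Some known facts

**(F1)** (Prékopa, 1973.) Marginals of an integrable log-concave function are log-concave.

**(F2)** (Anderson, 1955.) For a symmetric convex set $K$ and any vector $v$, we have $\gamma_A(K+v)\le\gamma_A(K)$.

**(F3)** (Šidák, 1967.) A centered Gaussian vector $(U_1,\dots,U_T)$ satisfies $\mathbb P(\max_t|U_t|\le1)\ge\prod_t\mathbb P(|U_t|\le1)$.

**(F4)** (Kiefer and Wolfowitz, 1960.) If $w$ maximizes the determinant of $M=\sum_tw_tx_tx_t^\top$ over $w\ge0$ with $\sum_tw_t=d$, then $x_t^\top M^{-1}x_t\le1$ for all $t$, with equality when $w_t>0$.

**(F5)** (Klartag and Lehec, 2025, building on Guan, 2024. The passage from convex bodies to densities is due to Ball, 1988.) There is a universal $\kappa$ such that every even log-concave probability density $\nu$ on $\mathbb R^d$ satisfies $\|\nu\|_\infty^2\det\mathrm{Cov}(\nu)\le\kappa^d$. We use this only in (7).

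**(F6)** (Vovk, 2001.) Let the observations and the experts' predictions lie in $[-1,1]$, and let $\tilde L(u)$ be the cumulative square loss of expert $u$. For any prior $\rho$, the aggregating algorithm has cumulative loss at most $-2\ln\int e^{-\tilde L/2}d\rho$. This is at most $\int\tilde L\,d\nu+2\,\mathrm{KL}(\nu,\rho)$ for every probability distribution $\nu$.
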